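# Amplitude-Dependent Bode Diagrams of Odd Lur'e Systems: Two-Sided Bounds and Exact High-Frequency Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebbekx, Tóth, Das and Chaffey used *Scaled Relative Graphs* (SRGs) to bound the gain of a Lur'e system as a function of input frequency and energy, assuming the incremental circle criterion. We strengthen their theorem in its own setting: a stable, strictly proper rational plant, an odd slope-restricted nonlinearity, and half-wave symmetric inputs. First, we show that absolute stability of a slope class is necessary and sufficient for all its loops to be globally entrained by all sufficiently fast inputs, whatever their amplitude. Second, assuming the circle condition only at the odd harmonics of the input, we halve the earlier amplitude bound and obtain a gain bound that is never worse. At high frequency, it is the exact worst case over the sector. Third, under the same assumption, we enclose the true gain between converging lower and upper bounds. At high frequency, these show that the describing function gives the gain with a relative error quadratic in the plant gain, uniformly in the input energy. Phase-locked loop models illustrate the results.

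## I. Introduction

The Bode diagram of a stable *Linear Time-Invariant* (LTI) system rests on two facts: a periodic input produces a unique periodic steady state, and the size of that steady state is known exactly. Neither fact is automatic for *Nonlinear* (NL) systems. The describing function [2] approximates the response to a sinusoid, and the theory of convergent systems [3] gives conditions under which a steady state exists.

The *Scaled Relative Graph* (SRG) [4], [5] was used in [6] to bound the gain over periodic inputs of a given frequency. Krebbekx, Tóth, Das and Chaffey [1] added a constraint on the input energy and obtained an amplitude-dependent Bode diagram for Lur'e systems. Their main theorem has two limitations. It needs the incremental circle criterion along the whole Nyquist curve, and it does not say how far its upper bound is from the true gain.

In this paper, we address both limitations. As in [1], the plant $G$ is stable, rational and strictly proper, the nonlinearity is odd and slope-restricted, and the inputs are half-wave symmetric. Our approach has two parts.

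The first part concerns the steady state. Fast inputs entrain the loop with uniform exponential bounds if and only if certain smoothed loops have uniformly bounded *non-incremental* gain. This gain yields an explicit cut-off frequency. For a whole slope class, the condition is absolute stability.

The second part concerns the gain, and needs the circle condition only at the odd harmonics of the input frequency $\omega$. We tighten the bounds of [1] and prove that, for large $\omega$, the worst nonlinearity in a sector is linear. For a given nonlinearity, we bound the gain from both sides. For large $\omega$, this determines it with relative error $O(|G(j\omega)|^2)$, whereas the error in [1] can be of order $|G(j\omega)|$.

Recently, NL Bode diagrams were extended to multivariable systems in [7] by means of *Integral Quadratic Constraints* (IQCs); see also [8]. That work assumes period preservation and gives upper bounds. Period-dependent peak gains are bounded in [9] under a contraction assumption, and further notions of NL frequency response appear in [10]. Stability of the unforced loop does not by itself give entrainment [11], [12]. The closest results beyond the circle criterion use the multipliers of Altshuller [13], revisited in [14], which are sufficient conditions for a given period. Our condition involves no multiplier and is also necessary, but it concerns high frequencies only.

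Our tools have classical origins. Smoothing a nonlinearity by a fast signal is the dither principle of Zames and Shneydor [15]; see also [16]. Here the dither is the steady state itself, and the estimate is uniform in its shape and size. Harmonic balance errors for individual periodic solutions were bounded in [17]–[19]. We bound the error in the supremum over all admissible inputs, where the first-order term disappears.

Section II collects notation and recalls the result of [1]. Section III treats period preservation. Section IV develops the gain bounds and ends with the main theorem. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries

We write $D_{[a,b]}$ for the closed disk in $\mathbb C$ with diameter $[a,b]\subset\mathbb R$, and $\operatorname{dist}$ for Euclidean distance.

### A. Signals

The norms of $L_2[0,\infty)$ and $L_2[0,t]$ are $\|\cdot\|$ and $\|\cdot\|_t$. The symbol $\|\cdot\|_\infty$ denotes the supremum norm of a signal and the $H_\infty$-norm of a transfer function.

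For $\omega>0$ and $T=2\pi/\omega$, let $\mathcal U_\omega$ be the space of real, locally square-integrable signals with $u(t+T/2)=-u(t)$. We call them *odd $T$-periodic*. They satisfy
$$u(t)=\sum_{k\text{ odd}}\hat u_ke^{jk\omega t},\qquad \|u\|_T^2=T\sum_{k\text{ odd}}|\hat u_k|^2 .$$
The index $k$ is always odd. The *harmonic energy* [1] is $E(u)=\|u\|_T\|u'\|_T$, with $E(u)=\infty$ if $u$ has no weak derivative in $\mathcal U_\omega$.

### B. Systems

Let $(\mathsf A,\mathsf B,\mathsf C)$ be a minimal realization of a scalar transfer function $G$. The Lur'e system $R=[G,\phi]$ is
$$\dot x=\mathsf Ax+\mathsf B(u-\phi(y)),\qquad y=\mathsf Cx. \tag{1}$$
Its $L_2$-gain from $u$ to $y$, with $x(0)=0$, is $\gamma(R)$. The following condition is assumed throughout.

**Condition 1.** The plant $G\ne0$ is real, rational and stable, with relative degree $n\ge1$. The function $\phi$ is odd. For $A\in(0,\infty]$ and $|y_1|,|y_2|\le A$,
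$$a(A)\le\frac{\phi(y_1)-\phi(y_2)}{y_1-y_2}\le b(A),\qquad c(A)\le\frac{\phi(y_1)}{y_1}\le d(A), \tag{2}$$
whenever the quotients are defined. The intervals $[c(A),d(A)]\subseteq[a(A),b(A)]$ are bounded and nondecreasing in $A$.

The values at $A=\infty$ are denoted $a^*,b^*,c^*,d^*$. We set
$$L=\max\{|a^*|,|b^*|\},\qquad \Lambda=|\mathsf A|+L|\mathsf B||\mathsf C|.$$
Since $\phi$ is $L$-Lipschitz, (1) is well-posed.

**Definition 1.** Let $U\in(0,\infty]$. The system $R$ is *period-preserving at* $(\omega,U)$ if, for every $u\in\mathcal U_\omega$ with $E(u)\le U$, all solutions of (1) converge exponentially to one odd $T$-periodic solution.

This includes every initial state, whereas the definition in [1] concerns $x(0)=0$.

Let $\tilde G$ multiply the $k$th Fourier coefficient by $G(jk\omega)$. Since $\mathsf A$ is Hurwitz, the odd $T$-periodic solutions $\tilde x$ of (1) correspond one-to-one to the solutions $\tilde y\in\mathcal U_\omega$ of
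$$\tilde y=\tilde G\,(u-\phi(\tilde y)). \tag{3}$$
Strict properness gives $\tilde y'\in\mathcal U_\omega$. When (3) is uniquely solvable, we define
$$\gamma_{\omega,U}=\sup\left\{\frac{\|\tilde y\|_T}{\|u\|_T}\ \middle|\ 0\ne u\in\mathcal U_\omega,\ E(u)\le U\right\},\qquad \gamma_\omega=\gamma_{\omega,\infty}. \tag{4}$$
For a period-preserving system, these are the gains of [1].

### C. Scaled Relative Graphs

Put $z_k=1/G(jk\omega)$. Indices with $G(jk\omega)=0$ do not occur in $\tilde y$ and are omitted from all minima and conditions involving $z_k$. Define
$$r_{\omega,A}=\min_k\operatorname{dist}(-z_k,D_{[c(A),d(A)]}),\qquad r^\partial_{\omega,A}=\min_k\operatorname{dist}(-z_k,D_{[a(A),b(A)]}). \tag{5}$$
Both margins are nonincreasing in $A$, and $r_{\omega,A}\ge r^\partial_{\omega,A}$. In [1], they are measured from the hyperbolic convex hull of the points $z_k$. This gives the same values, because the exterior of a disk centered on $\mathbb R$ is hyperbolically convex.

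The scaled graph $\mathrm{SG}(G)$ is the hyperbolic convex hull of the Nyquist curve. The hypothesis of [1, Thm. 1] is the circle criterion
$$\inf_{\tau\in[0,1]}\operatorname{dist}\big(\mathrm{SG}(G)^{-1},-\tau D_{[a^*,b^*]}\big)>0. \tag{6}$$
Its conclusions are period preservation for bounded inputs and
$$\gamma_{\omega,U}\le\frac1{r_{\omega,A_{\omega,U}}},\qquad A_{\omega,U}=\inf\{A>0\mid 2U\le A^2r_{\omega,A}r^\partial_{\omega,A}\}, \tag{7}$$
where $A_{\omega,\infty}=\infty$. Our gain bounds need only
$$r^\partial_{\omega,\infty}>0. \tag{8}$$
This follows from (6). It also holds for every $\omega>L\|sG\|_\infty$, since then $|z_k|>L$ for all $k$.

## III. Period Preservation at High Frequency

In this section, we find the condition that replaces (6) for fast inputs.

### A. Smoothed Nonlinearities

For $A\in(0,\infty]$, let $\mathcal S_A$ be the set of functions
$$\varphi(y)=\frac1{2\pi}\int_0^{2\pi}\phi(y+h(\vartheta))\,d\vartheta, \tag{9}$$
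where $h$ is continuous, $h(\vartheta+\pi)=-h(\vartheta)$ and $\|h\|_\infty\le A$. Each such $\varphi$ is odd and has slopes in $[a^*,b^*]$. Define
$$\mu_A=\sup_{\varphi\in\mathcal S_A}\gamma([G,\varphi]),\qquad \omega_A=\frac\pi2L\,\|sG\|_\infty(1+2L\mu_A). \tag{10}$$
Both are nondecreasing in $A$. Since $\mu_A$ is a non-incremental gain, it can be bounded with Popov or Zames–Falb multipliers. We need a uniform version of a standard fact.

**Lemma 1.** Consider a family of odd $L$-Lipschitz functions $\varphi$. If the unforced loops satisfy $|x(t)|\le Ke^{-\lambda t}|x(0)|$ with common constants $K,\lambda>0$, then $\gamma([G,\varphi])$ is bounded over the family.

*Proof.* Choose $\tau>0$ with $Ke^{-\lambda\tau}\le1/2$, and let $u_i$ be the $L_2$-norm of $u$ on $[i\tau,(i+1)\tau]$. On this interval, Grönwall's inequality shows that the forced and unforced solutions starting from $x(i\tau)$ differ by at most $Cu_i$, where $C=|\mathsf B|\sqrt\tau e^{\Lambda\tau}$. Hence
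$$|x((i+1)\tau)|\le\tfrac12|x(i\tau)|+Cu_i,\qquad |x(t)|\le K|x(i\tau)|+Cu_i .$$
For $x(0)=0$, the first inequality bounds the $\ell_2$-norm of $(x(i\tau))_i$ by $2C\|u\|$. The second then gives $\|x\|\le\sqrt\tau(2K+1)C\|u\|$. ∎

### B. An Exact Condition for a Given Nonlinearity

**Proposition 1.** For $A\in(0,\infty]$, the following are equivalent.

(i) $\mu_A<\infty$.

(ii) There are $\Omega,K,\lambda>0$ with the following property. If $\omega\ge\Omega$, $u\in\mathcal U_\omega$, and $\tilde x$ is an odd $T$-periodic solution with $\|\tilde y\|_\infty\le A$, then every solution of (1) satisfies
$$|x(t)-\tilde x(t)|\le Ke^{-\lambda t}|x(0)-\tilde x(0)|,\qquad t\ge0. \tag{11}$$

If (i) holds, any $\Omega>\omega_A$ can be used in (ii).

*Proof.* We first derive an averaging identity. Let $\xi=x-\tilde x$, $\eta=\mathsf C\xi$ and $f(t,y)=\phi(y+\tilde y(t))-\phi(\tilde y(t))$. Then
$$\dot\xi=\mathsf A\xi-\mathsf Bf(t,\eta),\qquad|\dot\xi|\le\Lambda|\xi|.$$
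Since $\phi(\tilde y)$ has zero mean, the time average of $f$ is the function $\varphi\in\mathcal S_A$ given by $h(\vartheta)=\tilde y(\vartheta/\omega)$. Put
$$F(t,y)=\int_{t-T}^t\Big(\frac12-\frac{t-\tau}T\Big)f(\tau,y)\,d\tau .$$
Then $F(t,0)=0$, and $\partial_tF=f-\varphi$ is jointly continuous. Moreover, $F$ is Lipschitz in $y$ with constant $\delta=LT/4=\pi L/(2\omega)$. Thus $\sigma(t)=F(t,\eta(t))$ is locally Lipschitz, and almost everywhere
$$\dot\sigma=f(t,\eta)-\varphi(\eta)+g,\qquad |\sigma|\le\delta|\eta|,\qquad|g|\le\delta|\dot\eta|,$$
where the equation defines $g$. It follows that
$$\frac d{dt}(\xi+\mathsf B\sigma)=\mathsf A\xi+\mathsf B(g-\varphi(\eta)). \tag{12}$$

*(i) implies (ii).* Let $\omega\ge\Omega>\omega_A$. Below, $C$ denotes constants that depend only on the realization, $L$, $\mu_A$ and $\Omega$. Transfer functions act with zero initial state. Variation of constants in (12) gives $\eta=\eta_1+\eta_2$, where
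$$\eta_1=\mathsf Ce^{\mathsf At}(\xi(0)+\mathsf B\sigma(0))-(sG)\sigma,\qquad\eta_2=G(g-\varphi(\eta)).$$
The signal $\eta_2$ is the response of $[G,\varphi]$ to the input $g+\varphi(\eta_2)-\varphi(\eta)$. By causality,
$$\|\eta_2\|_t\le\mu_A(\|g\|_t+L\|\eta_1\|_t).$$
We also have $\dot\eta=\mathsf{CA}e^{\mathsf At}\xi(0)-(sG)f(\cdot,\eta)$ and $|f(t,\eta)|\le L|\eta|$. Therefore
$$\|\eta_1\|_t\le C|\xi(0)|+\delta\|sG\|_\infty\|\eta\|_t,\qquad \|g\|_t\le C|\xi(0)|+\delta L\|sG\|_\infty\|\eta\|_t .$$
Combining the three estimates yields
$$\|\eta\|_t\le C|\xi(0)|+\delta\|sG\|_\infty(1+2L\mu_A)\|\eta\|_t=C|\xi(0)|+\frac{\omega_A}{\omega}\|\eta\|_t .$$
Hence $\|\eta\|\le C|\xi(0)|$. Since $\mathsf A$ is Hurwitz, also $\|\xi\|\le C|\xi(0)|$.

We finish with Datko's argument. The space $\mathcal U_\omega$ is shift-invariant, so the last estimate holds from every initial time. Thus $V(t)=\int_t^\infty|\xi|^2d\tau$ satisfies $V\le C|\xi|^2=-C\dot V$, which gives $V(t)\le Ce^{-t/C}|\xi(0)|^2$. The bound $|\dot\xi|\le\Lambda|\xi|$ gives $|\xi(t)|^2\le2\Lambda V(t)$, and (11) follows.

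*(ii) implies (i).* Fix $\varphi\in\mathcal S_A$ with waveform $h$. The Fejér means $h_i$ of $h$ contain only odd harmonics, satisfy $\|h_i\|_\infty\le A$, and converge uniformly to $h$. Choose frequencies $\nu_i\to\infty$ that exceed $\Omega$ and the moduli of all zeros of $G$. The trigonometric polynomial $\tilde y_i(t)=h_i(\nu_it)$ then solves (3) for the input $\tilde G^{-1}\tilde y_i+\phi(\tilde y_i)\in\mathcal U_{\nu_i}$.

Fix $\xi_0$, and let $\xi_i$ be the deviation from this periodic solution with $\xi_i(0)=\xi_0$. By (11) and $|\dot\xi_i|\le\Lambda|\xi_i|$, a subsequence converges locally uniformly to some $\xi$. In (12), the terms $\sigma_i$ and $g_i$ tend to zero uniformly, and the averages $\varphi_i$ tend to $\varphi$ uniformly. Passing to the limit in the integrated form of (12) gives
$$\dot\xi=\mathsf A\xi-\mathsf B\varphi(\mathsf C\xi),\qquad\xi(0)=\xi_0,\qquad|\xi(t)|\le Ke^{-\lambda t}|\xi_0|.$$
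Lemma 1 now gives (i). ∎

### C. An Exact Condition for a Slope Class

Let $\mathcal F$ be the set of odd functions with slopes in $[a^*,b^*]$. We call $G$ *absolutely stable on* $\mathcal F$ if every unforced solution of $[G,\varphi]$ tends to zero, for every $\varphi\in\mathcal F$. No rate or uniformity is assumed.

**Proposition 2.** The plant $G$ is absolutely stable on $\mathcal F$ if and only if there is an $\omega_0<\infty$ such that $[G,\varphi]$ is period-preserving at $(\omega,\infty)$ for all $\varphi\in\mathcal F$ and $\omega>\omega_0$. In that case $\mu=\sup_{\varphi\in\mathcal F}\gamma([G,\varphi])$ is finite, and one can take $\omega_0=\frac\pi2L\|sG\|_\infty(1+2L\mu)$.

*Proof.* Period preservation with $u=0$ gives absolute stability, because $x=0$ is a solution.

For the converse, we use a compactness argument familiar from homogeneous switched systems. The set $\mathcal F$ is compact under locally uniform convergence. For each $\varphi\in\mathcal F$ and each unit vector $x(0)$, there is a time $t\ge1$ with $|x(t)|<1/2$. By continuous dependence, the same time works for nearby pairs $(\varphi,x(0))$. A finite subcover gives a common upper bound $\tau$ for these times.

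The set $\mathcal F$ is also invariant under $\varphi\mapsto\varphi(\kappa\,\cdot)/\kappa$ for $\kappa>0$. Hence every unforced solution halves its norm after some time in $[1,\tau]$, and grows by at most $e^{\Lambda\tau}$ in the meantime. Iterating gives a common exponential bound, so $\mu<\infty$ by Lemma 1.

For $\omega>\omega_0$, we have $L\sup_k|G(jk\omega)|<1$. The contraction principle therefore solves (3) for every member of $\mathcal F$ and every $u\in\mathcal U_\omega$. Smoothing maps $\mathcal F$ into itself, so Proposition 1 applies with $A=\infty$ and $\mu_\infty\le\mu$. ∎

## IV. Gain Computation

In this section, we assume (8) and write $y$ for the periodic output $\tilde y$. For given $A$, let $m,\rho$ be the center and radius of $[c(A),d(A)]$, and let $m^\partial,\rho^\partial$ be those of $[a(A),b(A)]$.

### A. The Periodic Solution

Put $\psi_A(y)=\phi(y)-m^\partial y$, which is $\rho^\partial$-Lipschitz on $[-A,A]$. Let $H_A$ multiply the $k$th Fourier coefficient by $(z_k+m^\partial)^{-1}$, and by zero at the omitted indices. Its norm on $\mathcal U_\omega$ is $1/(r^\partial_{\omega,A}+\rho^\partial)$, and (3) is equivalent to
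$$y=H_A(u-\psi_A(y)). \tag{13}$$
The next lemma is the classical contraction argument; cf. [17].

**Lemma 2.** Equation (3) has exactly one solution for each $u\in\mathcal U_\omega$. This solution depends continuously on $u$, with $y$ measured in $\|\cdot\|_\infty$.

*Proof.* For $A=\infty$, the right-hand side of (13) is a contraction on $\mathcal U_\omega$, so its fixed point is Lipschitz in $u$. The multipliers of $H_\infty$ are square-summable, so this operator is bounded from $\|\cdot\|_T$ to $\|\cdot\|_\infty$. ∎

### B. From Disks to Segments

A static nonlinearity satisfies $\int_0^T\phi(y)y'\,dt=0$ on periodic signals. The disks in (5) do not use this identity, which underlies the Popov criterion. With $Y_k=\operatorname{Im}z_k$, define
$$w_k(\theta,q)=\Big(1-\frac1\theta\Big)|z_k+m|^2+\frac{2qkY_k-q^2k^2}\theta-(\theta-1)\rho^2, \tag{14}$$
$$p_{\omega,A}=\Big(\sup_{\theta\ge1,\ q\in\mathbb R}\ \inf_kw_k(\theta,q)\Big)^{1/2}. \tag{15}$$
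The following lemma is a periodic IQC estimate of the kind used in [7], [8]. Its explicit form will let us prove exactness. The derivative estimate is from [1].

**Lemma 3.** If $\|y\|_\infty\le A$, then
$$p_{\omega,A}\|y\|_T\le\|u\|_T,\qquad r^\partial_{\omega,A}\|y'\|_T\le\|u'\|_T, \tag{16}$$
where the second inequality assumes $E(u)<\infty$. Moreover,
$$r_{\omega,A}\le p_{\omega,A}\le\min_k\operatorname{dist}(-z_k,[c(A),d(A)]). \tag{17}$$

*Proof.* The signal $v=\phi(y)-my$ satisfies $\|v\|_T\le\rho\|y\|_T$ and $\int_0^Tvy'\,dt=0$. Hence, for $\theta\ge1$,
$$\|u\|_T^2\ge\|u\|_T^2+(\theta-1)(\|v\|_T^2-\rho^2\|y\|_T^2)-\frac{2q}\omega\int_0^Tvy'\,dt .$$
Expand the right-hand side by Parseval's identity. Omitted indices contribute nonnegative terms. At the other indices, $\hat u_k=(z_k+m)\hat y_k+\hat v_k$, and the contribution is $T$ times
$$\big(|z_k+m|^2-(\theta-1)\rho^2\big)|\hat y_k|^2+2\operatorname{Re}\big[(z_k+m-jqk)\hat y_k\overline{\hat v_k}\big]+\theta|\hat v_k|^2 .$$
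The minimum over $\hat v_k$ is $w_k(\theta,q)|\hat y_k|^2$. This proves the first inequality in (16).

Differentiating (13) gives $(r^\partial_{\omega,A}+\rho^\partial)\|y'\|_T\le\|u'\|_T+\rho^\partial\|y'\|_T$, which is the second.

For the lower bound in (17), take $q=0$ and $\theta=1+r_{\omega,A}/\rho$, or let $\theta\to\infty$ if $\rho=0$. For the upper bound, apply the first part of the proof to a linear map with gain in $[c(A),d(A)]$ and a sinusoid $y$ of frequency $k\omega$. ∎

**Proposition 3.** Suppose that $G(j\omega)\ne0$ and that, for all odd $k\ge3$,
$$|z_k+m|\ge|z_1+m|,\qquad 2kY_1Y_k\ge(k^2+1)Y_1^2. \tag{18}$$
Then
$$\frac1{p_{\omega,A}}=\max_{c(A)\le\kappa\le d(A)}\left|\frac{G(j\omega)}{1+\kappa G(j\omega)}\right|. \tag{19}$$
Furthermore, there is an $\omega_{\mathrm e}<\infty$, depending only on $G$ and $L$, such that (19) holds for all $\omega\ge\omega_{\mathrm e}$ and all $A$, whether or not (18) holds.

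*Proof.* Equation (19) says that $p_{\omega,A}=\operatorname{dist}(-z_1,[c(A),d(A)])$. If $\rho=0$, this follows from (17) and the first inequality in (18).

For $\rho>0$, put $X=\operatorname{Re}z_1+m$, $q=Y_1$ and $\theta=\max\{1,|X|/\rho\}$. Then
$$w_1=Y_1^2+\max\{|X|-\rho,0\}^2=\operatorname{dist}(-z_1,[c(A),d(A)])^2,$$
$$w_k-w_1=\Big(1-\frac1\theta\Big)\big(|z_k+m|^2-|z_1+m|^2\big)+\frac{2kY_1Y_k-(k^2+1)Y_1^2}\theta. \tag{20}$$
Since $w_{-k}=w_k$, it suffices by (17) that (20) be nonnegative for $k\ge3$. This holds under (18).

Now let $\omega\to\infty$. All estimates below are uniform in $k\ge3$ and $A$, because $|m|,\rho\le L$. We have $|z_k+m|/|z_1+m|=k^n(1+o(1))$, so the first inequality in (18) eventually holds. This settles $\rho=0$. The function $\nu\mapsto\operatorname{Im}(1/G(j\nu))$ is rational and odd, which leaves two cases.

If it grows like a nonzero multiple of $\nu^l$ with $l\ge1$, then eventually
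$$\frac{Y_k}{Y_1}=k^l(1+o(1))\ge\frac{5k}9\ge\frac{k^2+1}{2k},$$
and (18) holds.

Otherwise it is $O(1/\nu)$. Then $|X|\to\infty$, so eventually $\theta\ge2$. The first term of (20) is at least a positive constant times $(k\omega)^{2n}$, and the second is $O(k^2/\omega^2)$. Their sum is positive for large $\omega$. ∎

### C. Bounding the Amplitude

We follow the Sobolev approach of [1], but use the half-wave symmetry to improve the constant. Define
$$\bar A_{\omega,U}=\inf\{A>0\mid U\le2A^2p_{\omega,A}r^\partial_{\omega,A}\},\qquad\bar A_{\omega,\infty}=\infty. \tag{21}$$
By (17), we have $0<\bar A_{\omega,U}\le\sqrt{U/2}\,/\,r^\partial_{\omega,\infty}$.

**Lemma 4.** If $E(u)\le U$, then $\|y\|_\infty\le\bar A_{\omega,U}\le\frac12A_{\omega,U}$.

*Proof.* Assume $U<\infty$. The function $y^2$ has period $T/2$ and has a zero. Its total variation over $[0,T]$ is therefore at least $4\|y\|_\infty^2$. This variation equals $2\int_0^T|yy'|\,dt$, so $\|y\|_\infty^2\le E(y)/2$.

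Let $A$ belong to the set in (21), and let $y_\tau$ be the periodic output for the input $\tau u$. If $\|y_\tau\|_\infty=A$ for some $\tau\in[0,1)$, then (16) gives the contradiction
$$A^2\le\frac{\tau^2U}{2p_{\omega,A}r^\partial_{\omega,A}}<A^2 .$$
Since $y_0=0$, Lemma 2 implies $\|y_1\|_\infty\le A$. Taking the infimum over $A$ proves the first inequality.

If $A$ belongs to the set in (7), then $A/2$ belongs to the set in (21), by (17) and the monotonicity of the margins (5). This proves the second. ∎

### D. Two-Sided Bounds

Let $\mathcal K$ be a finite set of positive odd integers, and let $P$ be the orthogonal projection onto the harmonics with $|k|\in\mathcal K$. The harmonic balance equation is
$$\check y=P\tilde G(u-\phi(\check y)).$$
It is (3) with additional indices omitted. The proofs of Lemma 2, (16) and Lemma 4 therefore apply with the same constants. In particular, $\check y$ is unique, and $\|\check y\|_\infty\le\bar A_{\omega,U}$ if $E(u)\le U$. Define the finite-dimensional gain
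$$\Gamma_{\mathcal K}=\sup\left\{\frac{\|\check y\|_T}{\|u\|_T}\ \middle|\ 0\ne u=Pu,\ E(u)\le U\right\}. \tag{22}$$

For one harmonic $\ell$ with $G(j\ell\omega)\ne0$, this is a scalar search:
$$\Gamma_{\{\ell\}}=\sup\left\{\frac1{|z_\ell+N(B)|}\ \middle|\ B>0,\ \pi\ell B^2|z_\ell+N(B)|^2\le U\right\}. \tag{23}$$
Here $B$ is the amplitude of $\check y$, and $N(B)=\frac1{\pi B}\int_0^{2\pi}\phi(B\sin\vartheta)\sin\vartheta\,d\vartheta$ is the describing function.

With $A=\bar A_{\omega,U}$, put
$$\varepsilon=\frac{\rho^\partial}{r^\partial_{\omega,A}},\qquad\Delta=\min_{|k|\notin\mathcal K}|z_k+m^\partial|,\qquad\beta=\Delta\,\Gamma_{\mathcal K}.$$

**Proposition 4.** We have
$$\gamma_{\omega,U}\ge\frac{\Gamma_{\mathcal K}}{1+\varepsilon\rho^\partial/\Delta}\ge\frac{\Gamma_{\mathcal K}}{1+\varepsilon^2}. \tag{24}$$
If $\beta^2>1+\varepsilon^2$, then also
$$\gamma_{\omega,U}\le\Gamma_{\mathcal K}\sqrt{1+\varepsilon^2\,\frac{2\beta+2+\varepsilon^2}{\beta^2-1-\varepsilon^2}}. \tag{25}$$

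*Proof.* Let $u\ne0$ satisfy $E(u)\le U$, and put $y^\perp=(I-P)y$. Both $y$ and $\check y$ take values in $[-A,A]$, and
$$Py-\check y=PH_A(\psi_A(\check y)-\psi_A(y)).$$
Thus $(r^\partial_{\omega,A}+\rho^\partial)\|Py-\check y\|_T\le\rho^\partial(\|Py-\check y\|_T+\|y^\perp\|_T)$. Rearranging this, and applying $I-P$ to (13), gives
$$\|Py-\check y\|_T\le\varepsilon\|y^\perp\|_T,\qquad\Delta\|y^\perp\|_T\le\|(I-P)u\|_T+\rho^\partial\|y\|_T. \tag{26}$$

If $u=Pu$, then (26) gives $\|\check y\|_T\le(1+\varepsilon\rho^\partial/\Delta)\|y\|_T$. Taking the supremum and using $\Delta\ge r^\partial_{\omega,A}$ proves (24).

For general $u$, put $\chi=\|(I-P)u\|_T/\|u\|_T$ and $\tau=(\chi+\varepsilon)/\beta$. Lemma 3 gives $\rho^\partial\|y\|_T\le\varepsilon\|u\|_T$. The signal $\check y$ depends only on $Pu$, and $E(Pu)\le U$, so $\|\check y\|_T\le\Gamma_{\mathcal K}\|Pu\|_T$. Hence (26) yields
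$$\|y^\perp\|_T\le\tau\,\Gamma_{\mathcal K}\|u\|_T,\qquad\|Py\|_T\le\big(\sqrt{1-\chi^2}+\varepsilon\tau\big)\Gamma_{\mathcal K}\|u\|_T .$$
These two components are orthogonal. Using $\chi=\beta\tau-\varepsilon$, we obtain
$$\begin{aligned}\frac{\|y\|_T^2}{\Gamma_{\mathcal K}^2\|u\|_T^2}&\le1-\chi^2+2\varepsilon\tau+(1+\varepsilon^2)\tau^2\\&=1-\varepsilon^2+2\varepsilon(1+\beta)\tau-(\beta^2-1-\varepsilon^2)\tau^2\\&\le1-\varepsilon^2+\frac{\varepsilon^2(1+\beta)^2}{\beta^2-1-\varepsilon^2}.\end{aligned}$$
The last expression equals the radicand in (25). ∎

### E. Main Result for Lur'e Systems

The following theorem collects the results for a given loop.

**Theorem 1.** Let Condition 1 hold, let $\omega>0$ satisfy (8), and let $U\in(0,\infty]$. Put $A=\bar A_{\omega,U}$.

1. $R$ is period-preserving at $(\omega,U)$ if (6) holds or if $\omega>\omega_A$. If $G$ is absolutely stable on $\mathcal F$, then $\omega_A\le\omega_0<\infty$, with $\omega_0$ independent of $U$ and of $\phi\in\mathcal F$.

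2. Every $u\in\mathcal U_\omega$ with $E(u)\le U$ has a unique odd $T$-periodic output $y$, and
$$\|y\|_\infty\le A\le\tfrac12A_{\omega,U},\qquad\gamma_{\omega,U}\le\frac1{p_{\omega,A}}\le\frac1{r_{\omega,A_{\omega,U}}}.$$

3. If $\omega\ge\omega_{\mathrm e}$, or if $G(j\omega)\ne0$ and (18) holds, then $1/p_{\omega,A}$ is given by (19). It is attained by a linear feedback in the sector $[c(A),d(A)]$.

4. The bounds of Proposition 4 determine the true gain with the following accuracy.

   a) As $\omega\to\infty$, uniformly in $U\in(0,\infty]$,
   $$\gamma_{\omega,U}=\Gamma_{\{1\}}\big(1+O(|G(j\omega)|^2)\big).$$

   b) Fix $\omega$. If $\phi$ is $C^3$ near zero and $|z_k+\phi'(0)|$ has a unique minimizer $\ell$ over the positive odd integers, then, as $U\to0$,
   $$\gamma_{\omega,U}=\Gamma_{\{\ell\}}\big(1+O(U^2)\big).$$

   c) For fixed $\omega$ and $U$, as the odd integer $M\to\infty$,
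   $$\gamma_{\omega,U}=\Gamma_{\{1,3,\dots,M\}}\big(1+O(M^{-n})\big).$$

*Proof.* Part 2) follows from Lemmas 2–4 and the monotonicity of $r_{\omega,A}$. Part 3) follows from Proposition 3, with a sinusoidal input and the maximizing gain in (19).

For part 1), the case $\omega>\omega_A$ follows from part 2) and Proposition 1. The inclusion $\mathcal S_A\subseteq\mathcal F$ and Proposition 2 give $\omega_A\le\omega_0<\infty$ under absolute stability.

Suppose instead that (6) holds, and let $m^*,\rho^*$ be the center and radius of $[a^*,b^*]$. Then $1+\tau m^*G(j\nu)\ne0$ for all real $\nu$ and $\tau\in[0,1]$. By continuity of eigenvalues, $\mathsf A-m^*\mathsf{BC}$ is Hurwitz. Condition (6) also gives $\rho^*\|G/(1+m^*G)\|_\infty<1$. The small-gain estimate for the deviation $\xi=x-\tilde x$ yields $\|\xi\|\le C|\xi(0)|$, from every initial time. Exponential convergence follows as in Proposition 1.

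For part 4), apply a small sinusoidal input at a harmonic $k\in\mathcal K$ with $G(jk\omega)\ne0$. The harmonic balance equation at $\pm k$ gives $\|u\|_T\le(|z_k+m^\partial|+\rho^\partial)\|\check y\|_T$. Hence
$$\beta\ge\frac\Delta{|z_k+m^\partial|+\rho^\partial}. \tag{27}$$

In case a), $\varepsilon\le L/r^\partial_{\omega,\infty}=O(|G(j\omega)|)$. The right-hand side of (27) tends to $3^n$, uniformly in $U$. Thus (24) and (25) give a relative error $O(\varepsilon^2)$.

In case b), neither gain depends on the choice of bounds in (2), so we take the tightest ones. This preserves (8). Oddness gives $\phi''(0)=0$, so $\rho^\partial=O(A^2)=O(U)$ and $m^\partial\to\phi'(0)$. Thus $\varepsilon=O(U)$. Uniqueness of $\ell$ and (27) give $\liminf\beta>1$, and the relative error is again $O(\varepsilon^2)$.

In case c), $\varepsilon$ is fixed and $\Delta$ grows like $M^n$. By (27), $\beta$ grows at least as fast. The relative errors in (24) and (25) are $O(1/\Delta)$ and $O(1/\beta)$. ∎

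Under (6), parts 1) and 2) imply [1, Thm. 1] at every $\omega>0$. Part 3) shows that, at high frequency, no multiplier can improve a bound that must hold for the whole sector. Part 4) goes further by using the nonlinearity itself.

There are three limitations. The cut-off $\omega_A$ is not claimed to be the smallest possible. If $\omega\le\omega_A$ and (6) fails, parts 2)–4) describe the periodic solution, but its attractivity must be established separately, for instance by [13], [14]. Finally, (22) is in general a nonconvex problem.

## V. Examples

### A. A First-Order Phase-Locked Loop

Consider
$$G(s)=\frac1{s+\alpha},\qquad\phi(y)=\sin y,$$
so that $[a^*,b^*]=[-1,1]$, $c^*\approx-0.2172$ and $d^*=1$.

The case $\alpha=2$ is the example of [1]. Here $z_k=2+jk\omega$, and (18) holds at every frequency. Thus
$$\gamma_{\omega,U}\le\big(\omega^2+(2+c(\bar A_{\omega,U}))^2\big)^{-1/2}$$
when $c(\cdot)$ is the tight sector bound.

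For a lower bound, note that $\|u\|_T^2=\|y'\|_T^2+\|2y+\sin y\|_T^2$. For $y=B\sin\omega t$, the ratio $\|u\|_T^2/\|y\|_T^2$ equals $\omega^2+Q(B)$, where
$$Q(B)=4+\frac{8J_1(B)}B+\frac{1-J_0(2B)}{B^2}$$
and $J_0,J_1$ are Bessel functions. Since $Q(5)\approx3.526$,
$$\omega^2+3.17\le\gamma_\omega^{-2}\le\omega^2+3.53\qquad\text{for all }\omega>0.$$
At $\omega=3$, this gives $0.282\le\gamma_\omega\le0.287$, whereas (7) gives about $0.310$. As $\omega\to\infty$, we have $r_{\omega,\infty}=\omega-(1-c^*)/2+O(1/\omega)$. The relative error of (7) is therefore of exact order $|G(j\omega)|$.

This example also shows that the exponent in Theorem 1.4a) is optimal. For $\mathcal K=\{1\}$,
$$\|y'\|_T^2\ge\omega^2\|y\|_T^2+8\omega^2\|y^\perp\|_T^2 .$$
Signals with $\|u\|_T^2\le(\omega^2+4)\|y\|_T^2$ therefore have $\|y^\perp\|_T/\|y\|_T=O(1/\omega)$. By Lipschitz continuity, $\gamma_\omega^{-2}-\omega^2\to\inf Q$. This infimum is attained, because $Q(5)<4$ and $Q$ tends to $9$ at zero and to $4$ at infinity. Moreover, $Q(B)>(2+N(B))^2$, since $\sin(B\sin\vartheta)$ has higher harmonics. Hence $\gamma_\omega^{-2}-\Gamma_{\{1\}}^{-2}$ has a positive limit, and the relative error is of exact order $\omega^{-2}$.

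Now let $|c^*|<\alpha<1$. The linear feedback $-y$ is destabilizing, so no test based only on the slope interval $[-1,1]$ applies. For $A\le\pi$, the smoothed nonlinearities are $\kappa\sin y$ with $\kappa\in(\cos A,1]$. Multiplying the loop equation by $y$ and integrating gives
$$\mu_A\le\frac1{\alpha+\min\{c^*,\cos A\}}\qquad\text{for }A<\arccos(-\alpha).$$
For $A>\arccos(-\alpha)$, some smoothed loop has an unstable origin, and $\mu_A=\infty$. By Proposition 1, $\arccos(-\alpha)$ is the exact output amplitude threshold for uniform entrainment at high frequency.

For instance, $\alpha=1/2$ gives $\omega_{\pi/2}<13$. Since $p_{\omega,A}\ge r^\partial_{\omega,A}\ge\omega-1$, the loop is period-preserving whenever $\omega\ge13$ and $U\le\pi^2(\omega-1)^2/2$.

### B. A Lightly Damped Second-Order Loop

Let $G(s)=1/(s^2+\zeta s+2)$ and $\phi(y)=\sin y$, with $0<\zeta\le1/\sqrt2$. Condition (6) fails, since $|1/G(j\sqrt2)|\le1$. However, the energy $\frac12\dot y^2+\int_0^y(2v+\varphi(v))\,dv$ and LaSalle's principle show absolute stability on $\mathcal F$. The loop is therefore period-preserving for all amplitudes above a finite frequency.

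For $\omega\ge\sqrt3$, conditions (8) and (18) hold, and the maximum in (19) occurs at $\kappa=1$. Sinusoidal outputs of vanishing amplitude approach this bound. The gain (4) is thus known exactly:
$$\gamma_{\omega,U}=\frac1{|3-\omega^2+j\zeta\omega|}\qquad\text{for all }\omega\ge\sqrt3,\ U\in(0,\infty].$$

For $\phi(y)=-\sin y$ and $U=\infty$, we have instead $\max N\approx0.132<d^*\approx0.217$. Comparing (19) with (23) shows that even the best sector-based bound then has a relative error of order $|G(j\omega)|$. The error of (23) is $O(|G(j\omega)|^2)$.

## VI. Conclusion

For Lur'e systems with odd slope-restricted nonlinearities and half-wave symmetric inputs, absolute stability is exactly what a slope class needs for global entrainment at all high frequencies and all amplitudes. Under the circle condition at the odd harmonics, we tightened the amplitude and gain bounds of [1] and identified the worst case over a sector at high frequency. We also enclosed the true gain between converging bounds.

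It remains open to find the smallest cut-off frequency, to determine the worst case at low frequency for general plants, and to obtain comparable two-sided estimates for nonlinearities that are not odd.
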